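# Federated Multi-Objective Learning: When Local Steps Save Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In federated multi-objective learning, $M$ clients train one model for $S$ objectives, and a binary matrix $\mathbf A$ records which client holds which objective. Yang et al. proved an $O(1/T)$ Pareto-stationary rate in $T$ rounds. Their bound does not improve with the number $K$ of local steps. We give an algorithm with rate
$$O\Big(\Big(\delta+\theta(\mathbf A)\rho+\frac LK\Big)\frac{\Delta}{T}\Big),$$
up to a term of order $T^{-2}$. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $\delta\le\rho\le 2L$ measure second-order data and objective heterogeneity. The number $\theta(\mathbf A)\in[0,1]$ is a fractional covering parameter. The rate is never worse than $O(L\Delta/T)$, gradients need not be bounded, and no objective ends above its initial value. For every $\mathbf A$, we prove a lower bound for all randomized algorithms that matches the leading term within a factor $O(\sqrt{\log M})$. It matches within a constant when some client holds all objectives or each client holds boundedly many. We also obtain faster linear rates for strongly convex objectives and a guarantee for stochastic gradients.

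## 1 Introduction

Many learning systems fit a single model to several competing criteria. This leads to the multi-objective optimization (MOO) problem
$$\min_{x\in\mathbb R^d}\ [f_1(x),\dots,f_S(x)].$$
In federated multi-objective learning (FMOL), introduced by Yang, Liu, Liu, Dong and Momma [1], each $f_s$ is an average of functions stored at different clients. Clients differ both in their data and in the objectives they hold.

The algorithm FMGDA of [1] takes $K$ local steps per round. Theorem 1 of [1] bounds its squared Pareto-stationarity measure by $16\Delta/(\eta T)$ plus a drift term that increases with $K$, where $\eta\le 3/(2(1+L))$. Thus no choice of $K$ brings the bound below order $L\Delta/T$, which one step per round already achieves.

For one objective, local steps are known to help when the clients have similar curvature. Two obstacles arise in FMOL. First, a long local run can damage objectives that the client cannot evaluate. Second, the Pareto weights change during the run, and they may move onto exactly those objectives. This raises the following question:

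*For a given assignment of objectives to clients, how much communication can local steps save?*

We answer it for every assignment, up to a factor $O(\sqrt{\log M})$ and a lower-order term. Our contributions are the following.

- We propose federated multi-gradient descent with covering (FMGDC). It replaces $L$ in the non-convex rate of [1] by $\Lambda=\delta+\theta(\mathbf A)\rho+L/K$, and it removes the bounded-gradient assumption (Theorem 1).
- For $\mu$-strongly convex objectives, we reduce the coefficient of $\log(1/\epsilon)$ in the number of rounds from order $L/\mu$ to order $1+\sqrt{(\delta+\theta\rho)/\mu}+\sqrt{L/\mu}/K$ (Theorem 2).
- We prove a nearly matching non-convex lower bound for every $\mathbf A$ (Theorem 3). It allows randomization and messages of any size. It shows that objective heterogeneity limits the value of local steps even without data heterogeneity.

Section 2 discusses earlier work, Section 3 gives the model and algorithm, and Section 4 states the results. All proofs are in the appendices.

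**Table 1.** Squared stationarity measure after $O(T)$ rounds, for non-convex objectives and exact gradients.

| Result | Setting | Rate |
|---|---|---|
| FMGDA [1] | any $\mathbf A$, bounded gradients | $O((1+L)\Delta/T)$ |
| Patel et al. [13] | one objective | $O((\delta+L/K)\Delta/T)$ |
| **Theorem 1** | any $\mathbf A$ | $O((\delta+\theta\rho+L/K)\Delta/T+\rho\Delta\log S/T^2)$ |
| **Theorem 3** | any $\mathbf A$ | $\Omega((\delta+\theta\rho/\sqrt{\log M}+L/K)\Delta/T)$ |

## 2 Related work

**1) Multi-objective optimization.** Multi-gradient descent (MGD) [2] has rate $O(1/T)$ for non-convex objectives [3]. Chen [4] recently proved $\tilde O(1/T)$ for its stochastic version with growing batches and without bounded gradients. In the federated setting, Hu et al. [6] treat each client as an objective. Among the successors of [1], FedCMOO [7] and FedHV [8] reduce the overhead per round and have stochastic rate $O(T^{-1/2})$. Zhao et al. [9] reach $O(T^{-2/3})$ by variance reduction. To our knowledge, none of these bounds falls below order $L\Delta/T$ even with exact gradients, and no lower bound in terms of $\mathbf A$ was known.

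**2) Federated learning under similarity.** The gradient correction we use comes from DANE [10] and SCAFFOLD [11]; see [15] for a recent analysis. Letting one client do the local work appears in [12, 13]. The closest result is that of Patel et al. [13]. For one objective, they obtain the rate $(\delta+L/K)\Delta/T$ and a matching lower bound for zero-respecting algorithms. Kovalev et al. [14] obtain optimal strongly convex rates. These methods can be applied to a fixed weighted sum of the objectives, but they may then increase some objectives. Under Assumption 3 below, that sum may also be unbounded below.

**3) Techniques.** Our algorithm uses log-sum-exp smoothing [16] and prox-linear steps [18]. Stability of softmax weights within a small ball is exploited in [17]. We instead bound the movement of the weights by the descent achieved, using two temperatures. Our lower bound builds on gated chains [19], chains split between machines [20], and random embeddings [21]. We split each link among the objectives by a form of linear secret sharing [22].

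## 3 Federated multi-objective learning

### 3.1 Preliminaries on multi-objective optimization

Let $\mathcal W$ be the probability simplex in $\mathbb R^S$, and write $f_w=\sum_s w_sf_s$. For $C\subseteq[S]$, let $w_C$ be $w$ with its entries outside $C$ set to zero, and let $w(C)=\sum_{s\in C}w_s$. Norms are Euclidean and logarithms are natural. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. Define
$$\mathcal G(x)=\min_{w\in\mathcal W}\|\nabla f_w(x)\|,\qquad \operatorname{gap}(x)=\sup_y\min_s\,[f_s(x)-f_s(y)].$$
A point is Pareto stationary if $\mathcal G(x)=0$. The gap is the merit function of [5]. As in [1], our upper bounds control $\|\nabla f_w(x)\|\ge\mathcal G(x)$ for weights $w$ computed by the algorithm.

### 3.2 The framework and its covering parameters

Let $S,M\ge2$, and let $\mathbf A\in\{0,1\}^{S\times M}$ have no zero row or column. Client $i$ holds $f_{s,i}$ for $s\in S_i=\{s:a_{s,i}=1\}$ and lacks the objectives in $C_i=[S]\setminus S_i$. With $R_s=\{i:a_{s,i}=1\}$, the objectives are $f_s=|R_s|^{-1}\sum_{i\in R_s}f_{s,i}$.

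In one **round**, each client makes up to $K$ adaptive queries. A query names a point for each $s\in S_i$ and returns the value and gradient of $f_{s,i}$ there. It may depend on a shared random seed, on all answers from earlier rounds, and on the client's own earlier answers. The output is any measurable function of the seed and all answers.

**Definition 1.** The covering parameters of $\mathbf A$ are
$$\theta=\max_{w\in\mathcal W}\min_i w(C_i),\qquad \gamma=\max_{w\in\mathcal W}\min_i\|w_{C_i}\|.$$

So for any weighting of the objectives, some client lacks at most weight $\theta$. By the minimax theorem, $1/(1-\theta)$ is the fractional covering number of $[S]$ by the sets $S_i$.

**Proposition 1.**

1. $\theta/\sqrt{18\log(2M)}\le\gamma\le\theta$.
2. If some client holds every objective, then $\theta=0$. Otherwise $\gamma\ge1/\min\{S,M,1+\max_i|S_i|\}$.
3. If each objective is missing from at most a fraction $q$ of the clients, then $\theta\le q$.

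### 3.3 The algorithm

FMGDC uses the constants $L,\delta,\rho$ defined in Section 4. It works with gradient estimates $\hat\nabla$ whose error has norm at most a known $\zeta\ge0$. Exact gradients correspond to $\zeta=0$.

The server keeps a temperature $\tau_t$ and a vector $o_t\in\mathbb R^S$ of upper bounds on $f_s(x_t)-f_s(x_0)$. For the weights $p$ of the current iteration, put
$$E_\tau(b)=\tau\log\sum_sp_s\exp(b_s/\tau)\quad(\tau>0),\qquad E_0(b)=\max_s b_s.$$

**Algorithm 1 (FMGDC).** Start from $x_0$, $o_0=0$ and $\tau_0=0$. For $t=0,\dots,T-1$:

*At the server:*

1. Collect the clients' gradients at $x_t$ and average them to obtain $\hat\nabla f_s(x_t)$ for every $s$.
2. Set $p_s\propto\exp(o_{t,s}/\tau_t)$, with $p$ uniform if $\tau_t=0$. Choose a client $i$ minimizing $p(C_i)$. Send it $p$, $\tau_t$ and the averaged gradients.

*At client $i$:*

3. For $s\in S_i$, set $g_s=f_{s,i}$ and $\ell_s=\delta$. For $s\in C_i$, let $g_s$ be any one of the client's own functions, and set $\ell_s=\rho$. Let $y_0=x_t$ and $b_0=0\in\mathbb R^S$.
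4. For $k=0,\dots,K-1$, let $J_k$ be the matrix with rows
$$\hat\nabla g_s(y_k)-\hat\nabla g_s(x_t)+\hat\nabla f_s(x_t)+\ell_s(y_k-x_t).$$
Put $b_k^+(u)=b_k+J_ku+\big(3\zeta\|u\|+\tfrac{3L}2\|u\|^2\big)\mathbf 1$, and compute
$$u_k=\arg\min_uE_{\tau_t/2}(b_k^+(u)),\qquad y_{k+1}=y_k+u_k,\qquad b_{k+1}=b_k^+(u_k).$$
With $w_k$ as in (1) below, record the certificate $\varepsilon_k=3L\|u_k\|+2\langle w_k,\ell\rangle\|y_k-x_t\|$.
5. Return the pair $(y,b)=(y_k,b_k)$ that minimizes $E_{\tau_t}(b_k)$ over $0\le k\le K$. Also return the candidate $(y_k,w_k,\varepsilon_k)$ with the least certificate.

*At the server:*

6. Set $D_t=-E_{\tau_t}(b)$, $\ x_{t+1}=y$, $\ o_{t+1}=o_t+b$ and $\tau_{t+1}=\tau_t+D_t/(2\log S)$.

The output $(\hat x,\hat w)$ is the candidate with the least certificate over all iterations.

Since $E_\tau(b+c\mathbf 1)=E_\tau(b)+c$, the problem in Step 4 is $3L$-strongly convex. Its optimality condition supplies
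$$w_k\in\partial E_{\tau_t/2}(b_{k+1})\subseteq\mathcal W\quad\text{with}\quad\|J_k^\top w_k+3Lu_k\|\le3\zeta.\tag{1}$$

An iteration takes two rounds and transmits $O(\sum_i|S_i|)$ model-size vectors, the same order as a round of FMGDA. It needs no function values and no knowledge of $\Delta$ or $\theta$.

The client optimizes at temperature $\tau_t/2$, while progress is measured at temperature $\tau_t$. The difference between the two measurements controls the Hellinger distance from $w_k$ to $p$. Weight can therefore move to the missing objectives only in an iteration that makes correspondingly large progress.

## 4 Pareto stationary convergence analysis

### 4.1 Convergence of FMGDC

**1) The non-convex setting.**

**Assumption 1.** Every $f_{s,i}$ is $L$-smooth.

**Assumption 2.** There are constants $0\le\delta\le\rho\le2L$ such that, for all $s,s'$ and $i\in R_s$, the function $f_{s,i}-f_s$ is $\delta$-smooth and $f_{s,i}-f_{s'}$ is $\rho$-smooth.

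**Assumption 3.** $\operatorname{gap}(x_0)\le\Delta$.

In [1], smoothness is stated for the $f_s$, but the proof of Lemma 1 there uses it for the $f_{s,i}$. Assumption 2 excludes no instance, since Assumption 1 implies it with $\delta=\rho=2L$. Assumption 3 follows from the hypothesis of [1] that $f_s(x_0)-\inf f_s\le\Delta$ for some $s$.

Let $\Lambda=\delta+\theta\rho+L/K$. Let $\chi=0$ if $\theta=0$, and $\chi=1$ otherwise.

**Theorem 1 (Non-convex FMOL).** Under Assumptions 1–3, for all $K,T\ge1$, the output of FMGDC satisfies $f_s(\hat x)\le f_s(x_0)$ for every $s$, and
$$\|\nabla f_{\hat w}(\hat x)\|\le7\sqrt{\frac{\Lambda\Delta}T}+\chi\min\Big\{6\sqrt{\frac{\rho\Delta}T},\ \frac{27\sqrt{\rho\Delta\log S}}T\Big\}+6\zeta.$$

**Corollary 1.** With exact gradients, $\|\nabla f_{\hat w}(\hat x)\|^2=O((\rho+L/K)\Delta/T)$ for every $T$. If $\theta=0$ or $T\ge(\log S)/\theta$, then $\|\nabla f_{\hat w}(\hat x)\|^2=O(\Lambda\Delta/T)$.

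The first bound already recovers the rate of [1] without bounded gradients. The second improves it by a factor of order $L/\Lambda$. This factor can be arbitrarily large even when $\rho=2L$ and no client holds all objectives; see Table 2.

**2) The strongly convex setting.**

**Theorem 2 (Strongly convex FMOL).** Suppose Assumptions 1–3 hold and every $f_s$ is $\mu$-strongly convex.

(a) Restart FMGDC from its output after every
$$T_0=\Big\lceil400\Lambda/\mu+\chi\min\big\{300\rho/\mu,\ 80\sqrt{(\rho/\mu)\log S}\big\}\Big\rceil$$
iterations. After $n$ such epochs, $f_s(\hat x)\le f_s(x_0)$ for all $s$, and
$$\|\nabla f_{\hat w}(\hat x)\|\le2^{-n}\sqrt{2\mu\Delta}+12\zeta.$$
If $\zeta=0$, then also $f_{\hat w}(\hat x)-\min f_{\hat w}\le4^{-n}\Delta$.

(b) Let $\zeta=0$. There is a Pareto optimal $x_*$ with $f_s(x_*)\le f_s(x_0)$ for all $s$ that can be approximated to distance $\epsilon$ in
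$$T_1+O\Big(\Big(1+\sqrt{\frac{\delta+\theta\rho}\mu}+\frac1K\sqrt{\frac L\mu}\Big)\log\frac1\epsilon\Big)$$
rounds. Here $T_1$ depends on the instance but not on $\epsilon$.

Part (a) controls the weighted optimality gap used in [1, Theorem 2]. The linear rate there requires a local learning rate that is exponentially small in $T$, whereas ours does not depend on $T$. Part (b) combines (a) with the gradient sliding method of [14].

**3) Stochastic gradients.**

**Corollary 2.** Suppose Assumptions 1–3 hold and clients can draw independent unbiased gradients of variance at most $\sigma^2$. Let $\pi\in(0,1)$. Form each gradient estimate from $\lceil8\log(ST(M+K)/\pi)\rceil$ batches of size $B$, as in Appendix B.3. Then the conclusions of Theorem 1 hold with $\zeta=6\sigma/\sqrt B$, with probability at least $1-\pi$.

At a logarithmic cost in samples, this removes the factor $S^2$ from the noise term of [1, Theorem 3]. It needs no bound on second moments.

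### 4.2 A lower bound for every assignment

**Theorem 3.** There is a universal constant $c>0$ with the following property. Fix $\mathbf A$, integers $K,T\ge1$, and constants $L,\Delta>0$ and $0\le\delta\le\rho\le2L$. Put
$$\epsilon_*^2=c\,\Big(\delta+\gamma\rho+\frac LK\Big)\frac\Delta T.$$
There is a dimension $d$ such that, for every randomized $T$-round algorithm on $\mathbb R^d$ with $x_0=0$, both statements below hold.

(a) On some instance satisfying Assumptions 1–3, $\mathcal G(\hat x)\ge\epsilon_*$ with probability at least $1/2$.

(b) Some instance satisfies Assumptions 1–3, has bounded gradients, and has an objective with $f_s(x_0)-\inf f_s\le\Delta$, and on it the following holds with probability at least $1/2$: either $\mathcal G(\hat x)\ge\epsilon_*$, or $f_{s'}(\hat x)>f_{s'}(x_0)+\Delta/36$ for some $s'$.

The instances in (b) satisfy the hypotheses of [1, Theorem 1]. Some restriction on harming objectives is needed there, since otherwise one could optimize the bounded objective alone. FMGDC meets this restriction. By [1, Lemma 2], so does FMGDA with a sufficiently small local learning rate.

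By Proposition 1, Theorem 3 matches the rate $\Lambda\Delta/T$ within $O(\sqrt{\log M})$ for every $\mathbf A$. It matches within a constant if $\theta=0$, or if one of $S$, $M$ and $\max_i|S_i|$ is bounded.

**Table 2.** Optimal rates for $\mathcal G(\hat x)^2$, up to universal constants.

| Assignment | Parameters | Optimal rate |
|---|---|---|
| Some client holds all objectives | $\theta=0$ | $(\delta+L/K)\Delta/T$ |
| $\mathbf A=I$ | $\gamma\ge1/2$ | $(\rho+L/K)\Delta/T$ |
| $M=S$, and client $i$ lacks only objective $i$ | $\theta=\gamma=1/S$ | $(\delta+\rho/S+L/K)\Delta/T$, for $T\ge S\log S$ |

## 5 Conclusion and discussions

The communication that local steps save in FMOL depends on how well single clients cover the objectives. With one objective per client and $\rho$ of order $L$, they save only a constant factor. With good coverage and similar data, the saving can be arbitrarily large.

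Several questions remain open. We have not closed the factor $\sqrt{\log M}$ for general $\mathbf A$, or determined whether the $T^{-2}$ term is needed. Our lower bound covers only non-convex objectives. Corollary 2 concerns rounds and makes no claim of optimal sample complexity; combining it with variance reduction [9] is a natural next step.

## Appendix A. Proof of Proposition 1

(1) Clearly $\gamma\le\theta$. Suppose $\theta>0$, and let $w$ attain it. Draw $n=\lceil8\log(2M)/\theta\rceil\le9\log(2M)/\theta$ objectives independently from $w$. By the Chernoff bound, a given $C_i$ receives fewer than $n\theta/2$ draws with probability at most $\exp(-n\theta/8)\le1/(2M)$. Hence some sample has at least $n\theta/2$ draws in every $C_i$. The multiplicities are integers, so its empirical distribution $w'$ satisfies
$$\|w'_{C_i}\|^2\ge\frac{n\theta/2}{n^2}\ge\frac{\theta^2}{18\log(2M)}\quad\text{for all }i.$$

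(2) If some $C_i$ is empty, then $\theta=0$. Otherwise each of the following sets meets every $C_i$: the set $[S]$, a set with one element chosen from each $C_i$, and any set of $1+\max_i|S_i|$ objectives. The uniform distribution on such a set $I$ gives $\gamma\ge1/|I|$.

(3) For every $w$, we have $\min_iw(C_i)\le M^{-1}\sum_iw(C_i)\le q$. ∎

## Appendix B. Proofs of the upper bounds

In Lemmas 1–3, fix an iteration $t$ with selected client $i$. Write $\tau=\tau_t$ and $D=D_t$. Since $b_0=0$, we have $D\ge0$.

**Lemma 1.** The local iterates satisfy
$$f_s(y_k)-f_s(x_t)\le b_{k,s}\qquad(0\le k\le K),\tag2$$
$$\|\nabla f_{w_k}(y_k)\|\le\varepsilon_k+6\zeta\qquad(0\le k<K),\tag3$$
$$-D\le E_\tau(b_k)\le E_{\tau/2}(b_k)\le-\frac{3L}2\sum_{j<k}\|u_j\|^2\qquad(0\le k\le K).\tag4$$

*Proof.* Define
$$m_s(y)=g_s(y)-g_s(x_t)+\langle\nabla f_s(x_t)-\nabla g_s(x_t),y-x_t\rangle+\frac{\ell_s}2\|y-x_t\|^2.$$
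By Assumption 2, $f_s-g_s$ is $\ell_s$-smooth. Therefore
$$f_s(y)-f_s(x_t)\le m_s(y),\qquad\|\nabla m_s(y)-\nabla f_s(y)\|\le2\ell_s\|y-x_t\|.$$
Each $m_s$ is $3L$-smooth, and row $s$ of $J_k$ is within $3\zeta$ of $\nabla m_s(y_k)$. Thus $m_s(y_{k+1})-m_s(y_k)\le b_{k+1,s}-b_{k,s}$. Since $m_s(y_0)=0$, we obtain (2).

The same estimates give
$$\|\nabla f_{w_k}(y_k)\|\le\|J_k^\top w_k\|+3\zeta+2\langle w_k,\ell\rangle\|y_k-x_t\|,$$
and (1) yields (3).

In (4), the first inequality is the definition of $D$. The second is Cauchy–Schwarz, and is an equality if $\tau=0$. For the third, compare $u_j$ with $u=0$ in the $3L$-strongly convex problem of Step 4. This gives $E_{\tau/2}(b_{j+1})\le E_{\tau/2}(b_j)-\frac{3L}2\|u_j\|^2$. Sum over $j<k$. ∎

**Lemma 2.** If $\tau>0$, then $\sqrt{w_k(C_i)}\le\sqrt\theta+\sqrt{2D/\tau}$ for all $k<K$.

*Proof.* Write $b=b_{k+1}$. By (1), $w_{k,s}=p_s\exp\big(2(b_s-E_{\tau/2}(b))/\tau\big)$. Hence, using (4),
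$$\sum_s\sqrt{p_sw_{k,s}}=\exp\Big(\frac{E_\tau(b)-E_{\tau/2}(b)}\tau\Big)\ge\exp(-D/\tau)\ge1-\frac D\tau.$$
It follows that $\sum_s(\sqrt{w_{k,s}}-\sqrt{p_s})^2\le2D/\tau$. Restrict this sum to $C_i$ and apply the triangle inequality. Finally, $p(C_i)\le\theta$ by Step 2. ∎

**Lemma 3.** Let $a_t=\min\{\sqrt D,\ D\sqrt{2/\tau}\}$, with $a_t=\sqrt D$ if $\tau=0$. Then
$$\min_{k<K}\varepsilon_k\le\sqrt{22\Lambda D}+4\chi\sqrt\rho\,a_t.$$

*Proof.* By (4), $\sum_k3L\|u_k\|^2\le2D$. If $D=0$, then $\varepsilon_0=0$. Otherwise put
$$\bar\ell=\max_k\langle w_k,\ell\rangle,\qquad\alpha=\max\big\{\sqrt{6LD/K},\ 2\sqrt{\bar\ell D}\big\}.$$
Since $\sum_k(3L\|u_k\|)^2\le6LD$, there is a first index $k$ with $3L\|u_k\|\le\alpha$. For this index,
$$\|y_k-x_t\|\le\sum_{j<k}\|u_j\|\le\sum_{j<k}\frac{3L\|u_j\|^2}\alpha\le\frac{2D}\alpha.$$
Consequently
$$\varepsilon_k\le\alpha+4\bar\ell D/\alpha\le\sqrt{6LD/K}+4\sqrt{\bar\ell D}.\tag5$$

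If $\theta=0$, then $C_i$ is empty, because $p(C_i)=0$ and $p$ has positive entries. In that case $\bar\ell=\delta$. In general $\langle w_k,\ell\rangle\le\delta+\rho\,w_k(C_i)$. Lemma 2, the bound $w_k(C_i)\le1$ and the triangle inequality in $\mathbb R^2$ then give
$$\sqrt{\bar\ell D}\le\sqrt{(\delta+\theta\rho)D}+\chi\sqrt\rho\,a_t.$$
Substitute this into (5), and use $\sqrt{6L/K}+4\sqrt{\delta+\theta\rho}\le\sqrt{22\Lambda}$. ∎

### B.1 Non-convex functions: proof of Theorem 1

Let $H(w)\in[0,\log S]$ denote entropy, and define
$$\Phi_\tau(o)=\max_{w\in\mathcal W}\{\langle w,o\rangle+\tau H(w)\}.$$
This equals $\tau\log\sum_s\exp(o_s/\tau)$ for $\tau>0$, and $\max_so_s$ for $\tau=0$. It has three properties:

- $\max_so_s\le\Phi_\tau(o)$;
- $\Phi_{\tau'}(o)\le\Phi_\tau(o)+(\tau'-\tau)\log S$ for $\tau'\ge\tau$;
- $\Phi_{\tau_t}(o_t+b)\le\Phi_{\tau_t}(o_t)+E_{\tau_t}(b)$, with equality if $\tau_t>0$.

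Put $\Psi_t=\Phi_{\tau_t}(o_t)$ and $\Sigma_t=\sum_{j<t}D_j$. The last two properties and Step 6 give $\Psi_{t+1}\le\Psi_t-D_t+D_t/2$. Since $\Psi_0=0$, we get $\Psi_t\le-\Sigma_t/2$.

By (2) and induction, $f_s(x_t)-f_s(x_0)\le o_{t,s}$. By (2) and (4), every local iterate therefore satisfies
$$f_s(y_k)-f_s(x_0)\le\Phi_{\tau_t}(o_t+b_k)\le\Psi_t+E_{\tau_t}(b_k)\le0.$$
This proves the first claim. Assumption 3 gives $-\Delta\le\max_s[f_s(x_T)-f_s(x_0)]\le\Psi_T$. Hence
$$\Sigma_T\le2\Delta,\qquad\sum_ta_t\le\sum_t\sqrt{D_t}\le\sqrt{2\Delta T}.\tag6$$

We also need a second bound on $\sum_ta_t$. Since $\tau_t=\Sigma_t/(2\log S)$, we have $a_t^2\Sigma_t\le4D_t^2\log S$ and $a_t^2D_t\le D_t^2$. Adding these gives $a_t^2\Sigma_{t+1}\le(1+4\log S)D_t^2$. As $S\ge2$, we have $1+4\log S\le5.5\log S$, so
$$a_t\le2\sqrt{5.5\log S}\,\big(\sqrt{\Sigma_{t+1}}-\sqrt{\Sigma_t}\big),\qquad\sum_ta_t\le2\sqrt{11\Delta\log S}.\tag7$$

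Average Lemma 3 over $t$ and apply (6) and (7). The least certificate is at most
$$\sqrt{\frac{44\Lambda\Delta}T}+\chi\min\Big\{\sqrt{\frac{32\rho\Delta}T},\ \frac{8\sqrt{11\rho\Delta\log S}}T\Big\}.$$
The theorem follows from (3). ∎

### B.2 Strongly convex functions: proof of Theorem 2

(a) For every $w\in\mathcal W$, strong convexity gives
$$\operatorname{gap}(x)\le f_w(x)-\min f_w\le\|\nabla f_w(x)\|^2/(2\mu).\tag8$$
Suppose an epoch starts with gap at most $r^2/(2\mu)$. By the choice of $T_0$, each of the first two terms in Theorem 1 is at most $r/4$. The epoch therefore ends with $\|\nabla f_{\hat w}(\hat x)\|\le r/2+6\zeta$, and no objective has increased. Induction from $r=\sqrt{2\mu\Delta}$, together with (8), proves (a).

(b) We use the following result [14, Theorem 3]. Let $F_1+F_2$ be $\mu$-strongly convex, where $F_1$ is convex and $L_1$-smooth, $F_2$ is $L_2$-smooth, and $\mu\le L_2\le L_1$. Then its minimizer can be approximated to distance $\epsilon$ with $O(\sqrt{L_j/\mu}\log(1/\epsilon))$ evaluations of $\nabla F_j$, for $j=1,2$. The initial error enters only inside the logarithm.

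If $\mathcal G(x_0)=0$, take $x_*=x_0$. Otherwise one MGD step of size $1/L$ lowers every objective by at least $a=\mathcal G(x_0)^2/(2L)>0$. Run (a) from the resulting point. The epoch outputs $(z,w)$ satisfy $f_s(z)\le f_s(x_0)-a$, so the points $z$ stay in a compact set. Moreover $r=\|\nabla f_w(z)\|/\mu$ tends to zero. After finitely many epochs, the server can therefore verify that
$$r\max_s\|\nabla f_s(z)\|+Lr^2/2\le a.$$
Freeze $w$, and let $x_*$ be the unique minimizer of $f_w$. Uniqueness makes it Pareto optimal. Since $\|x_*-z\|\le r$, smoothness gives $f_s(x_*)\le f_s(x_0)$ for all $s$.

Choose a client $i$ with $w(C_i)\le\theta$, and define $g_s$ as in Step 3. With $\ell'=\max\{\mu,\delta+\theta\rho\}$, the function $f_w-\sum_sw_sg_s$ is $\ell'$-smooth. Hence $F_1=\sum_sw_sg_s+\frac{\ell'}2\|\cdot\|^2$ is convex. The cited result applies with $F_2=f_w-F_1$, $L_1=L+2\ell'$ and $L_2=2\ell'$. An evaluation of $\nabla F_2$ takes one round, and client $i$ can evaluate $\nabla F_1$ at $K$ successive points in one round. This gives the stated count. ∎

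### B.3 Stochastic gradients: proof of Corollary 2

We use the standard median-of-means selection (see [23]). Among $n$ batch means, select the one around which the smallest ball contains more than half of them.

By Chebyshev's inequality, each mean is within $r=2\sigma/\sqrt B$ of the gradient with probability at least $3/4$. By Hoeffding's inequality, more than half of them are, except with probability $\exp(-n/8)$. In that event the selected ball has radius at most $2r$ and contains one of these means. Its center then has error at most $3r$.

The algorithm forms at most $ST(M+K)$ estimates, each from fresh samples. A union bound completes the proof. ∎

## Appendix C. Proof of the lower bound

We build a chain in which each link has a secret direction. The clients' functions combine to reveal this direction, but no single client can approximate it. Each round then advances by at most one link.

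### C.1 The chain

Fix smooth functions $\omega$ and $\phi$ on $[0,\infty)$ with the following properties:

- $\omega(r)=r$ for $r\le2$, $\ 0\le\omega'\le1$, and $\omega$ is constant on $[3,\infty)$;
- $\phi$ is nonincreasing, equals $1$ on $[0,1/4]$, and equals $0$ on $[1/2,\infty)$.

On $\mathbb R^n$, put $Q(y)=\int_0^{\|y\|}\omega(r)\,dr$ and $\kappa=\nabla Q$. Then $Q\ge0$, $\|\kappa\|\le3$, and $\kappa$ is $1$-Lipschitz. Also $\kappa(y)=y$ for $\|y\|\le2$, and $\|\kappa(y)\|\ge2$ otherwise.

Let $e\in\mathbb R^S$ be a unit vector, and let $U_1,\dots,U_N:\mathbb R^S\to\mathbb R^n$ be linear isometries. In this appendix, $x=(x_1,\dots,x_N)\in(\mathbb R^n)^N$, and $\nabla_j$ is the gradient in block $j$. Put $\Gamma_0=1$ and $\Gamma_j(x)=\phi(\|x_j-U_je\|)$. For $v\in\mathbb R^S$, define
$$h_v(x)=\sum_{j=1}^N\Big[Q(x_j)-\Gamma_{j-1}(x)\big(3+\langle U_jv,\kappa(x_j)\rangle\big)\Big].$$
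The map $v\mapsto h_v$ is affine.

**Lemma 4.** There is a universal constant $c_0\ge1$ such that:

1. $h_v$ is $c_0(1+\|v\|)$-smooth and has bounded gradient, and $h_v(0)-\inf h_v\le3(1+\|v\|)N$.
2. $\|\nabla_jh_v-\nabla_jh_e\|\le c_0\|v-e\|$ for every $j$.
3. If $\|x_N-U_Ne\|\ge1/2$, then $\|\nabla_jh_e(x)\|\ge1/4$ for some $j$.

*Proof.* The maps $\kappa$ and $\Gamma_j$, and their first two derivatives, are bounded in operator norm independently of $n$. Each summand involves at most two consecutive blocks. Summing the odd and even terms separately gives the smoothness bound. Each block occurs in at most two summands, which gives (2) and the gradient bound. Also $h_v(0)=-3$ and $h_v\ge-3(1+\|v\|)N$.

For (3), take the first $j$ with $\|x_j-U_je\|>1/4$. Then $\Gamma_{j-1}(x)=1$, and
$$\nabla_jh_e(x)=\kappa(x_j)-\nabla^2Q(x_j)U_je+\alpha\,(x_j-U_je).$$
The last term comes from $\Gamma_j$ and is absent if $j=N$. We have $\alpha\ge0$, because $\phi'\le0$ and $3+\langle U_{j+1}e,\kappa(x_{j+1})\rangle\ge0$. If $\|x_j\|\le2$, the gradient is $(1+\alpha)(x_j-U_je)$, whose norm exceeds $1/4$. If $\|x_j\|>2$, then $\alpha=0$ and the norm is at least $2-1=1$. ∎

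### C.2 From the chain to FMOL instances

A **labelling of size** $V\ge1$ assigns a vector $v_{s,i}\in\mathbb R^S$ of norm at most $V$ to each pair with $a_{s,i}=1$. We require that the averages $v_s=|R_s|^{-1}\sum_{i\in R_s}v_{s,i}$ satisfy
$$\sum_s\lambda_sv_s=e,\qquad\lambda_1\ge\tfrac12,\qquad\|v_1\|\le2$$
for some $\lambda\in\mathcal W$ and unit vector $e$. The labelling is **hiding** if $\operatorname{dist}(e,X_i)\ge1/\sqrt2$ for all $i$, where $X_i=\operatorname{span}\{v_{s,i}:s\in S_i\}$.

For part (a) of Theorem 3, add a variable $z\in\mathbb R^S$ and set
$$f_{s,i}(x,z)=h_{v_{s,i}}(x)+\langle v_s-e,z\rangle.$$
For part (b), replace the linear term of objective $1$ by $\psi(\langle v_1-e,z\rangle+26N)-26N$. Here $\psi\ge-1$ is a fixed smooth function with $\psi(r)=r$ for $r\ge0$ and with $\psi',\psi''$ bounded.

In both versions, the local functions have bounded gradients and are $c_1V$-smooth for a universal $c_1$. In version (a), $f_\lambda=h_e$, so $\operatorname{gap}(0)\le6N$. In version (b),
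$$\operatorname{gap}(0)\le f_1(0)-\inf f_1\le9N+26N+1\le36N.$$

**Lemma 5.** Suppose $\|x_N-U_Ne\|\ge1/2$. In version (a), $\mathcal G(x,z)\ge1/(8c_0)$. In version (b), the same holds unless $f_s(x,z)>f_s(0)+N$ for some $s$.

*Proof.* In version (a), let $w\in\mathcal W$ and $v=\sum_sw_sv_s$. Then $\nabla f_w=(\nabla h_v,\ v-e)$. If $\|v-e\|<1/(8c_0)$, Lemma 4 gives $\|\nabla h_v(x)\|\ge1/8$. In either case $\|\nabla f_w\|\ge1/(8c_0)$.

In version (b), the gradients are unchanged when $\langle v_1-e,z\rangle\ge-26N$. Otherwise use the identity
$$\sum_{s\ge2}\lambda_sf_s(x,z)=(h_e-\lambda_1h_{v_1})(x)-\lambda_1\langle v_1-e,z\rangle.$$
Since $Q\ge0$ and $\|e-\lambda_1v_1\|\le3$, the first term is at least $-12N$. The second term exceeds $13N$. At the origin, the sum equals $-3(1-\lambda_1)\le0$. Hence some objective has increased by more than $N$. ∎

**Lemma 6.** Suppose the labelling is hiding, or $K=1$. Let $N=T+1$ and $n=S+4(SMKT+1)N$. Draw the isometries $U_j$ independently and uniformly. Then the output of any $T$-round algorithm satisfies $\|\hat x_N-U_Ne\|\ge1/2$ with probability at least $1/2$.

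*Proof.* Treat the output as the only point queried in round $N$. Consider an auxiliary run in which the answers of round $t$ are computed with $\Gamma_j$ replaced by $0$ for all $j\ge t$. The function answering client $i$ in round $t$ then depends on the isometries only through $U_1,\dots,U_{t-1}$ and $U_t|_{X_i}$.

So a point queried by client $i$ in round $t$ is determined by the seed, $U_1,\dots,U_{t-1}$ and $U_t|_X$, with $X=X_i$. For the output, and whenever $K=1$, we may take $X=\{0\}$. In all cases $\operatorname{dist}(e,X)\ge1/\sqrt2$.

Condition on these data, and fix $j\ge t$. Then $U_je$ is a fixed vector plus $\beta\xi$, where $\beta\ge1/\sqrt2$ is fixed and $\xi$ is uniform on the unit sphere of a subspace of dimension at least $n-S$. The event $\|x_j-U_je\|<1/2$ has the form $\|y-\beta\xi\|<1/2$ for a fixed $y$. It forces $y\ne0$ and
$$\beta^2\big(1-\langle\xi,y/\|y\|\rangle^2\big)<\tfrac14,$$
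so that $\langle\xi,y/\|y\|\rangle^2>1/2$. By Markov's inequality, this has probability at most $2/(n-S)$.

There are at most $(SMKT+1)N$ pairs of a queried point and an index $j$. With probability at least $1/2$, none of these events occurs. Then $\Gamma_j$ and $\nabla\Gamma_j$ vanish at every point queried in round $t$, for all $j\ge t$. By induction over the queries, the true run coincides with the auxiliary run. The case $t=j=N$ is the claim. ∎

Now let $\ell_0>0$, and rescale every function to $ar^2f(\cdot/r)$, where
$$a=\frac{\ell_0}{2c_1V},\qquad ar^2=\frac\Delta{36N}.$$
The local functions become $(\ell_0/2)$-smooth, so all differences in Assumption 2 are $\ell_0$-smooth. The initial gaps computed above become at most $\Delta$, and an increase of $N$ becomes $\Delta/36$. Apply Lemmas 5 and 6, and fix the isometries by averaging. This yields both conclusions of Theorem 3, with $\epsilon_*^2$ replaced by
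$$\Big(\frac{ar}{8c_0}\Big)^2=c_2\,\frac{\ell_0\Delta}{VN},\tag9$$
where $c_2>0$ is universal. It remains to choose the labelling and $\ell_0$ so that Assumptions 1 and 2 hold.

### C.3 Proof of Theorem 3

Let $\mathbf 1_s$ denote the $s$-th standard basis vector of $\mathbb R^S$.

**The term $L/K$.** Take $v_{s,i}=e$, $\lambda=\mathbf 1_1$, $V=1$ and $\ell_0=2L$. All local functions coincide, so Assumption 2 holds. A $T$-round algorithm with $K$ queries per round can be simulated in $KT$ rounds with one query each. Thus (9) applies with $N=KT+1$ and gives $\Omega(L\Delta/(KT))$.

**The term $\gamma\rho$.** Assume $\gamma\rho>0$. Let $w$ attain $\gamma$, and put $\bar w_s=\min\{w_s,\gamma\}$. We still have $\|\bar w_{C_i}\|\ge\gamma$ for all $i$, since a single truncated entry already has size $\gamma$.

Set $e=\bar w/\|\bar w\|$. Let $P$ be the symmetric linear map that multiplies $e$ by $\gamma/\|\bar w\|\le1$ and fixes $e^\perp$. Define
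$$\lambda=\frac{w+\mathbf 1_1}2,\qquad v_{s,i}=v_s=\frac{\bar w_s}{\gamma\lambda_s}\,P\mathbf 1_s,$$
with $v_s=0$ if $\bar w_s=0$. Then $\sum_s\lambda_sv_s=P\bar w/\gamma=e$. Also $\|v_s\|\le2/\gamma$ and $\|v_1\|\le2$. So this is a labelling of size $V=2/\gamma$.

To see that it is hiding, let $\nu=P^{-1}\bar w_{C_i}/\|\bar w_{C_i}\|$. For $s\in S_i$ we have $\langle\nu,P\mathbf 1_s\rangle=0$, so $\nu\perp X_i$. Moreover $\langle\nu,e\rangle=\|\bar w_{C_i}\|/\gamma\ge1$, while the component of $\nu$ orthogonal to $e$ has norm at most $1$. Hence
$$\operatorname{dist}(e,X_i)\ge\langle\nu,e\rangle/\|\nu\|\ge1/\sqrt2.$$
Take $\ell_0=\rho\le2L$. All copies of each objective coincide, so Assumptions 1 and 2 hold. Then (9) gives $\Omega(\gamma\rho\Delta/T)$.

**The term $\delta$.** Assume $\delta>0$. If every objective has exactly one holder, put weight $1/2$ on each of two objectives with different holders. This shows $\gamma\ge1/2$, so $\gamma\rho\ge\delta/2$ and the previous case suffices.

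Otherwise, renumber the objectives so that $|R_1|\ge2$. Split $R_1$ into two parts with proportions $\alpha_+,\alpha_-\ge1/3$. Choose orthonormal vectors $e,e'$, and give the clients in these parts the labels
$$v_{1,i}=\frac{e\pm e'}{2\alpha_\pm}.$$
Set all other labels to zero, and take $\lambda=\mathbf 1_1$. Then $v_1=e$, and each $X_i$ is either $\{0\}$ or a line at $45^\circ$ to $e$. This is a hiding labelling of size $3$. With $\ell_0=\delta\le\rho$, Assumptions 1 and 2 hold, and (9) gives $\Omega(\delta\Delta/T)$.

Finally, use the construction for the largest of $\delta$, $\gamma\rho$ and $L/K$. That term is at least one third of their sum, which proves Theorem 3. ∎
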